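\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A non-asymptotic multiplicative ergodic theorem\\ for stochastic gradient products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a \textit{concentration inequality on the logarithmic scale} for
\begin{equation}\label{eq:Zn}
Z_n=(I_d-\alpha x_nx_n^T)\cdots(I_d-\alpha x_1x_1^T),
\end{equation}
where the vectors $x_k$ are i.i.d., have squared norm at most $r$, and satisfy a small-ball condition. With high probability, simultaneously for all $n\ge1$ and all singular values $s_i$,
\begin{equation}\label{eq:main}
\left|\log\frac{s_i(Z_n)}{s_i(\bE Z_n)}\right|
\le C\left(\sqrt{\varepsilon(1+h_{i,n})}+\varepsilon h_{i,n}\right),
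\qquad h_{i,n}:=-\log s_i(\bE Z_n).
\end{equation}
Here $\varepsilon$ is $\alpha r$ times a polylogarithmic factor, and is assumed to be below an absolute constant. A companion bound in operator norm controls the singular vectors. In particular, the $i$th Lyapunov exponent equals $-\alpha\lambda_i(1+O(\varepsilon))$, where $\lambda_i$ is the $i$th smallest eigenvalue of $\bE[x_1x_1^T]$. No spectral gap is assumed, and the law of $x_1$ may be discrete.
\end{abstract}

\section*{1. Motivation}

On a consistent least squares problem, $Z_n$ maps the initial error of stochastic gradient descent to the error after $n$ steps. The relaxed form of the randomized Kaczmarz method \cite{SV} is a special case. The mean $\bE Z_n=(I-\alpha\Sigma)^n$, with $\Sigma=\bE[x_1x_1^T]$, plays the same role for gradient descent.

Baghal \cite{Baghal} proved a tail bound for $\|Z_n-\bE Z_n\|$ that does not deteriorate with $n$. He singled out the low rank case, in which each factor fixes most directions and yet the mean decays exponentially. An additive bound, however, cannot follow this decay. Once a singular value has fallen below the error term, the bound no longer determines even its order of magnitude. We ask whether one realization of $Z_n$ reproduces all $d$ decay rates of its mean, and the corresponding directions, for all time.

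\section*{2. Contribution}

Inequality \eqref{eq:main} answers this question for the rates, and its operator version \eqref{eq:op} answers it for the directions. Both hold for every step size that is below the stability scale $1/r$ by a polylogarithmic factor. For log-concave data, the dimension and the condition number enter only through that factor. Up to logarithms, the dependence on $\alpha r$ is optimal. Letting $n\to\infty$ determines each Lyapunov exponent in relative error and locates the Oseledets subspaces.

The main difficulty is cancellation. The directions that survive one stretch of the product could be the ones that the next stretch damps. We first show that a product is close to its mean down to singular values of size about $\exp(-1/(\alpha r))$, up to logarithms in the exponent. For this we write a resolvent of $Z_n^TZ_n$ as a block of the inverse of a \emph{sum} of independent matrices. We then show that rank-one steps restore transversality between any two subspaces with constant probability. One such event repairs the damage done by cancellation, and logarithmically many attempts fit within the range of the first estimate. This removes the restriction on the length of the product.

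\section*{3. Related Work}

Non-asymptotic bounds for products were developed in \cite{HW,HNTW,KMS}, and a time-uniform version appears in \cite{PR}. The results of \cite{HNTW} give concentration relative to the product of the norms of the means while the accumulated variance is small. For a constant step size this limits $n$. Their growth bounds hold for all $n$, but give neither a lower bound on the top Lyapunov exponent nor the location of the interior ones. On the other hand, \cite{Baghal,HNTW} allow factors of any rank and need no small-ball condition, so our theorem does not contain their results.

Analyses of Oja's algorithm \cite{AL,HNW,GKTY} locate leading subspaces of similar products, with step sizes that decay or are tuned to the horizon. The paper \cite{OnlinePCA} bounds products of leading singular values by complex analysis and an average over the step size. Here the step size is fixed, the horizon is infinite, and each singular value is treated individually.

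In ergodic theory, the closest work that we know is \cite{DDS}. It treats small random perturbations of a partially hyperbolic diagonal matrix, and bounds the stationary measure on the Grassmannian and sums of Lyapunov exponents. Non-asymptotic multiplicative ergodic theorems for matrices with i.i.d.\ continuous entries are proved in \cite{HP,HJ}. The continuity theorem of \cite{AEV} needs no smoothness, but it is qualitative and the dimension is fixed.

Several of our tools are borrowed. The block-cyclic matrix in Lemma~\ref{lem:regular} is standard in determinant quantum Monte Carlo \cite{BSS}. The regularized determinant in Lemma~\ref{lem:escape} is familiar from non-Hermitian random matrix theory. Using noise to restore transversality between blocks goes back to Ledrappier and Young \cite{LY}, who assume absolutely continuous noise. The small-ball condition is of the type used by Mendelson \cite{Mendelson}.

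\section*{4. Concentration bound}

Let $x,x_1,x_2,\dots$ be i.i.d.\ vectors in $\bR^d$ with $\|x\|^2\le r$ almost surely. We assume that, for some $\rho\in(0,1]$,
\begin{equation}\label{eq:SB}
\bP\left(|\langle x,u\rangle|\ge\rho\sqrt r\right)\ge\tfrac23
\quad\text{for every unit vector }u.
\end{equation}
Let $0<\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma=\bE[xx^T]$. Singular values are listed in decreasing order. Let $0<\alpha\le 1/(2r)$. By Oseledets' theorem \cite{Oseledets}, the limit
\[
\Gamma:=-\lim_{n\to\infty}\frac1{2n}\log(Z_n^TZ_n)
\]
exists almost surely. Its eigenvalues are $-\gamma_i$, where $\gamma_i=\lim_n n^{-1}\log s_i(Z_n)$ are the non-random Lyapunov exponents. For an invertible matrix $Z$, put
\[
\Phi(Z):=\log\log\left(eI+(Z^TZ)^{-1}\right).
\]
The double logarithm turns relative errors in decay rates into additive errors. Finally, for $\delta\in(0,1/2]$, put
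\[
\ell:=\log\frac1{\alpha r\rho\delta},\qquad \varepsilon:=\alpha r\,\ell^4 .
\]

\begin{theorem}
There are absolute constants $c,C>0$ such that the following holds whenever $\varepsilon\le c$. With probability at least $1-\delta$, inequality \eqref{eq:main} holds for all $n\ge1$ and $1\le i\le d$, and
\begin{equation}\label{eq:op}
\sup_{n\ge1}\|\Phi(Z_n)-\Phi(\bE Z_n)\|\le C\ell\sqrt\varepsilon .
\end{equation}
Consequently,
\begin{equation}\label{eq:lyap}
|\gamma_i+\alpha\lambda_i|\le C\varepsilon\,\alpha\lambda_i\qquad(1\le i\le d),
\end{equation}
and $\|\log\Gamma-\log(\alpha\Sigma)\|\le C\ell\sqrt\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{The hypothesis.}
By compactness, \eqref{eq:SB} holds for some $\rho>0$ as soon as every hyperplane through the origin has mass less than $1/3$. This covers uniform sampling from any $3d$ or more vectors in general position. If $x$ is log-concave, one can take $\rho=c\sqrt{\lambda_1/r}$ \cite{CW}, and then $\ell\le C\log(1/(\alpha\lambda_1\delta))$. The condition excludes sparse designs, and we do not know whether it can be removed.

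\paragraph{Sharpness.}
Let $x$ be uniform on the circle of radius $\sqrt r$ in $\bR^2$, and write $\beta=\alpha r$. Both singular values of $\bE Z_n$ equal $e^{-h}$, where $h=-n\log(1-\beta/2)$. Since $\det Z_n=(1-\beta)^n$, the quantity $|\log\det Z_n+2h|$ has order $\beta h$. For a fixed unit vector $u$, $\log\|Z_nu\|$ is a sum of $n$ i.i.d.\ terms of size $O(\beta)$ and variance of order $\beta^2$. It therefore fluctuates on the scale $\sqrt{\beta h}$, and it lies between $\log s_2(Z_n)$ and $\log s_1(Z_n)$. Thus both terms of \eqref{eq:main} are needed, and the powers of $\alpha r$ in \eqref{eq:op} and \eqref{eq:lyap} are optimal. We do not claim that the powers of $\ell$ are.

\subsection*{Notation for the proof}

Write $\beta=\alpha r$, $A_t=I-\alpha x_tx_t^T$ and $Q=I-\alpha\Sigma=e^{-\Lambda}$. The eigenvalues $a_1\le\dots\le a_d\le1$ of $\Lambda$ satisfy $\alpha\lambda_i\le a_i\le(1+\beta)\alpha\lambda_i$, and $h_{i,n}=na_i$. The letters $c,C$ denote absolute constants that may change from line to line. Set
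\[
L=\frac{c_1}{\beta\ell^2},\qquad \kappa=K\varepsilon,\qquad n_0=e^{4\ell}.
\]
We first choose the absolute constant $c_1$ small and then $K$ large, so that Lemma~\ref{lem:regular} holds and $\kappa L\ge10^5\ell^2$. The constant $c$ in the theorem is chosen last. We may thus assume that $\kappa$ is as small, and $\ell$ as large, as needed. By \eqref{eq:SB}, $\lambda_1\ge\frac23\rho^2r$. Since also $\operatorname{tr}\Sigma\le r$, we have
\[
d\le e^{2\ell},\qquad a_1\ge e^{-2\ell},\qquad 2L/a_1\le n_0,\qquad e^{-\ell}\le\beta\le\kappa .
\]
For $\mu\ge0$ define
\[
F_\mu(Z)=(I+e^\mu Z^TZ)^{-1},\qquad
\Omega_{n,\mu}=\min\left(1,\frac{1+|2n\Lambda-\mu|}{1+\mu}\right)^{1/2},
\]
the latter by functional calculus. The matrix $F_\mu(Z)$ is a smoothed projection onto the right singular vectors with singular value below $e^{-\mu/2}$. For every vector $v$,
\begin{equation}\label{eq:basic}
\|F_\mu(Z)v\|\le e^{-\mu/2}\|Z^{-T}v\|,\qquad
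\|(I-F_\mu(Z))v\|\le e^{\mu/2}\|Zv\| .
\end{equation}
We call a product $Z$ of $n$ factors \emph{regular} if
\[
\|(F_\mu(Z)-F_\mu(Q^n))\,\Omega_{n,\mu}\|\le\sqrt\kappa/10
\quad\text{for all }\mu\in[0,L].
\]

\subsection*{Short products}

\begin{lemma}\label{lem:regular}
For each $n\le n_0$, $Z_n$ is regular with probability at least $1-e^{-30\ell}$. The same holds for $Z_n^T$, which has the same law.
\end{lemma}

\begin{proof}
Fix $\mu\in[0,L]$, and let $N=2n$ and $\tau=\mu/N$. Put
\[
(B_1,\dots,B_N)=(A_1,\dots,A_n,A_n,\dots,A_1).
\]
Define an operator $D$ on $(\bR^d)^N$ by
\[
(Df)_t=e^{-\tau}f_{t+1}-B_tf_t,\qquad f_{N+1}:=-f_1 .
\]
Let $E_t$ be the inclusion of the $t$th block. The equation $Df=-e^{-\tau}E_Nw$ says that $f_{t+1}=e^\tau B_tf_t$ for $t<N$ and that $(I+e^\mu Z_n^TZ_n)f_1=w$. Hence $D$ is invertible and
\[
F_\mu(Z_n)=-e^{-\tau}E_1^TD^{-1}E_N .
\]
The same formula with $D_0=\bE D$ gives $F_\mu(Q^n)$. The difference $D-D_0$ is block diagonal. Its blocks $\Xi_t=Q-B_t$ are centered, with $\|\Xi_t\|\le\beta$ and $\bE\Xi_t^2\preceq\beta\Lambda$.

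We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. For independent centered $d_1\times d_2$ matrices $S_t$ of norm at most $M$, it states that
\[
\bP\left(\Big\|\sum S_t\Big\|\ge y\right)\le(d_1+d_2)\exp\left(\frac{-y^2/2}{\sigma^2+My/3}\right),
\]
where $\sigma^2=\max(\|\sum\bE S_tS_t^T\|,\|\sum\bE S_t^TS_t\|)$. Let $U_t,T_t$ be deterministic matrices with $d$ rows and at most $Nd$ columns. Treating $t\le n$ and $t>n$ separately, we get, with probability at least $1-e^{-40\ell}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_tU_t^T\Xi_tT_t\Big\|\le C\left(\sqrt{\beta v\ell}+\beta\ell\max_t\|U_t\|\|T_t\|\right),
\end{equation}
where
\[
v=\max\left(\Big\|\sum_t\|U_t\|^2\,T_t^T\Lambda T_t\Big\|,\ \Big\|\sum_t\|T_t\|^2\,U_t^T\Lambda U_t\Big\|\right).
\]

\emph{Inverting $D$.} The matrix $D_0$ is normal. Let $u$ be a unit eigenvector of $\Lambda$ with eigenvalue $a$, and let $\varphi\in(-\pi,\pi)$ be an odd multiple of $\pi/N$. Then $(N^{-1/2}e^{\mathrm i\varphi t}u)_t$ is a unit eigenvector of $D_0$, with eigenvalue $e^{-\tau+\mathrm i\varphi}-e^{-a}$. The squared modulus of this eigenvalue is $(e^{-\tau}-e^{-a})^2+4e^{-\tau-a}\sin^2(\varphi/2)$. Considering $\tau\le2$ and $\tau>2$ separately, we see that the modulus is at least $c(|\varphi|+g(a))$, where
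\[
g(a):=1/N+\min(1,|a-\tau|).
\]
Let $\omega(a)$ be the eigenvalue of $\Omega_{n,\mu}$ at $u$. Then
\begin{equation}\label{eq:g}
a\le(1+\mu)g(a),\qquad a\,\omega(a)^2\le2g(a).
\end{equation}
Both bounds are clear if $|a-\tau|\ge1$. Otherwise they follow from $a\le g(a)+\mu/N$ and $\omega(a)^2=\min(1,Ng(a)/(1+\mu))$.

Put $R=(D_0^TD_0)^{-1/4}$ and $U_t=E_t^TR$. The matrix $RD_0R$ is orthogonal, and
\[
\|U_t\|^2\le\frac CN\sum_\varphi\frac1{|\varphi|}\le C\ell .
\]
On the invariant subspace $\bR^N\otimes u$, the matrix $\sum_tU_t^T\Lambda U_t=R(I\otimes\Lambda)R$ has norm at most $Ca/g(a)$. Applying \eqref{eq:bern} with $T_t=U_t$, and using \eqref{eq:g}, gives
\[
\|R(D-D_0)R\|\le C\left(\ell\sqrt{\beta(1+\mu)}+\beta\ell^2\right)\le\tfrac12
\]
if $c_1$ is small. On this event $\|(RDR)^{-1}\|\le2$.

\emph{The weighted difference.} The $t$th block of $-e^{-\tau}D_0^{-1}E_N$ is
\[
G_t=e^{(t-1)(\tau-\Lambda)}\left(I+e^{N(\tau-\Lambda)}\right)^{-1}.
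\]
Its eigenvalue at $u$ is at most $e^{-|a-\tau|t_*}$, where $t_*=\min(t-1,N-t+1)$. Now take $T_t=G_t\Omega_{n,\mu}$. The resolvent identity gives
\begin{equation}\label{eq:res}
(F_\mu(Z_n)-F_\mu(Q^n))\Omega_{n,\mu}=-U_1(RDR)^{-1}\sum_tU_t^T\Xi_tT_t .
\end{equation}
We claim that $v\le C\ell^2$ for this sum. Since $\sum_te^{-2|a-\tau|t_*}\le C/g(a)$, the first term in $v$ is at most $C\ell$ by \eqref{eq:g}. For the second term, note that $\|T_t\|\le1$, and that for $t\ge2$
\[
\|T_t\|^2\le\sup_{y\ge0}\frac{(1+Ny)e^{-2yt_*}}{1+\mu}\le\frac{2N}{(1+\mu)t_*}.
\]
So $\sum_t\|T_t\|^2\le1+CN\ell/(1+\mu)$. Restrict the second term to $\bR^N\otimes u$. If $a\le2\tau$, its norm is at most $C\ell a\sum_t\|T_t\|^2\le C\ell^2$. If $a>2\tau$, its norm is at most $Ca/g(a)\le C$. This proves the claim.

By \eqref{eq:bern}, the norm of \eqref{eq:res} is therefore at most $C\sqrt\beta\,\ell^2=C\sqrt\varepsilon$, with probability at least $1-2e^{-40\ell}$. Take a union bound over a grid of mesh $\beta$ in $[0,L]$, which has at most $2e^{2\ell}$ points. The bound extends to all $\mu\in[0,L]$, because $F_\mu$ is $1$-Lipschitz in $\mu$, and the commuting weights satisfy $\Omega_{n,\mu}\preceq2\Omega_{n,\mu'}$ for $|\mu-\mu'|\le1$. Choosing $K$ large finishes the proof.
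\end{proof}

Call a unit vector $v$ \emph{$a$-slow} if $\|\one_{\{\Lambda>a\}}v\|\le1/2$, and \emph{$a$-fast} if $\|\one_{\{\Lambda<a\}}v\|\le1/2$. A regular product converts these properties into growth bounds, and conversely.

\begin{lemma}\label{lem:dict}
Let $Z$ be a regular product of $n$ factors, let $0<na\le L/4$, and let $v$ be a unit vector.
\begin{enumerate}
\item[(i)] If $v$ is $a$-slow, then $\|Zv\|\ge ce^{-(1+2\kappa)na}$. If $v$ is $a$-fast, then $\|Z^{-T}v\|\ge ce^{(1-2\kappa)na}$. In particular, $|\log s_k(Z)+na_k|\le C+2\kappa na_k$ whenever $na_k\le L/4$.
\item[(ii)] Suppose that $\kappa na\ge2$. If $\|Z^{-T}v\|\le e^{na}/4$, then $v$ is $(1+2\kappa)a$-slow. If $\|Zv\|\le e^{-na}/4$, then $v$ is $(1-2\kappa)a$-fast.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mu\in[0,L]$ let $F=F_\mu(Z)$ and
\[
\Pi_-=\one_{\{2n\Lambda\le(1-\kappa)\mu-3\}},\qquad
\Pi_+=\one_{\{2n\Lambda\ge(1+\kappa)\mu+3\}}.
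\]
On the ranges of these projections $\Omega_{n,\mu}\succeq\sqrt\kappa\,I$. By regularity, $\|F\Pi_-\|$ and $\|(I-F)\Pi_+\|$ are at most $1/10+e^{-3}\le1/4$.

(i) If $v$ is $a$-slow, take $\mu=(2na+3)/(1-\kappa)$. Then $\|Fv\|\le3/4$, so $\|(I-F)v\|\ge1/4$, and \eqref{eq:basic} applies. If $v$ is $a$-fast, take $\mu=(2na-3)/(1+\kappa)$ and obtain $\|Fv\|\ge1/4$ in the same way. If this $\mu$ is negative, use $\|Z^{-T}v\|\ge1$ instead. The bound on $s_k(Z)$ follows from the min-max principle, applied to the spans of the first $k$ and of the last $d-k+1$ eigenvectors of $\Lambda$.

(ii) Take $\mu=2na$. In the first case $\|Fv\|\le1/4$ by \eqref{eq:basic}, so $\|\Pi_+v\|\le\|Fv\|+\|\Pi_+(I-F)\|\le1/2$. In the second case $\|(I-F)v\|\le1/4$, so $\|\Pi_-v\|\le1/2$. Since $3\le\kappa\mu$, both claims follow.
\end{proof}

\subsection*{Transversality}

For subspaces $V,W$ of equal dimension, let $\theta(V,W)$ be the cosine of their largest principal angle. Every unit vector of $V$ has a projection onto $W$ of length at least $\theta(V,W)$. The same is true with $V^\perp,W^\perp$ in place of $V,W$. Set $\theta_0=(\beta^2\rho^4/4)^3$, so that $H:=\log(1/\theta_0)\le12\ell$.

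\begin{lemma}\label{lem:escape}
Let $V,W$ be subspaces of dimension $k\in\{1,\dots,d-1\}$, and let $b\ge18(d-k)$ be an integer. Then
\[
\frac1b\sum_{j=0}^{b-1}\bP\big(\theta(Z_jV,W)\ge\theta_0\big)\ge\frac1{16},
\qquad\text{where }Z_0=I.
\]
\end{lemma}

\begin{proof}
Let the columns of $O_V,O_W$ be orthonormal bases of $V,W$. Put $B=O_W^TO_V$, whose least singular value is $\theta(V,W)$, and define
\[
\Psi(V)=\log\det(B^TB+\theta_0^2I).
\]
At most $d-k$ singular values of $B$ differ from $1$. So $\Psi$ takes values in an interval of length at most $3H(d-k)$.

Let $A=I-\alpha xx^T$, $y=O_W^Tx$, $z=O_V^Tx$ and $B'=B-\alpha yz^T$. The matrix associated with $AV$ is $B'(O_V^TA^2O_V)^{-1/2}$. Since $A^2\preceq I$, we get $\Psi(AV)-\Psi(V)\ge\log\Delta$, where
\[
\Delta:=\frac{\det(B'^TB'+\theta_0^2I)}{\det(B^TB+\theta_0^2I)}
=(1-\alpha w)^2+\alpha^2\theta_0^2\,pq .
\]
The last equality is the determinant formula for a rank-two update, with
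\begin{gather*}
p=y^T(BB^T+\theta_0^2I)^{-1}y,\qquad q=z^T(B^TB+\theta_0^2I)^{-1}z,\\
w=y^TB(B^TB+\theta_0^2I)^{-1}z .
\end{gather*}
The Cauchy--Schwarz inequality in the singular bases of $B$ gives $w^2\le\min(pq,rp,rq)$.

Let $\chi\in\{0,1,2\}$ count how many of $p,q$ are at least $\rho^2r/(2\theta_0^2)$. Using $(1-t)^2+st^2\ge s/2$ for $s\in[0,1]$, we find
\[
\Delta\ge\frac{\theta_0^2}2\ \text{ if }\chi=0,\qquad
\Delta\ge\frac{\rho^2}4\ \text{ if }\chi=1,\qquad
\Delta\ge\frac{\beta^2\rho^4}{4\theta_0^2}\ \text{ if }\chi=2 .
\]
In every case $\log\Delta\ge2(\chi-1)H-H/3$.

Suppose that $\theta(V,W)<\theta_0$. Let $u,u'$ be unit left and right singular vectors for the least singular value of $B$. Then
\[
p\ge\frac{\langle x,O_Wu\rangle^2}{2\theta_0^2},\qquad q\ge\frac{\langle x,O_Vu'\rangle^2}{2\theta_0^2},
\]
and \eqref{eq:SB} gives $\bE\chi\ge4/3$. Hence, for every $V$,
\[
\bE\Psi(AV)-\Psi(V)\ge\frac H3-\frac{8H}3\,\one_{\{\theta(V,W)\ge\theta_0\}} .
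\]
Summing along $V,Z_1V,\dots,Z_{b-1}V$ shows that the average in the statement is at least $\frac18-\frac{9(d-k)}{8b}\ge\frac1{16}$.
\end{proof}

\subsection*{Long products}

\begin{lemma}\label{lem:long}
On an extension of the probability space there is a random flag $V^0\subset\dots\subset V^d$, with $\dim V^k=k$, such that with probability at least $1-\delta/2$, for all $n\ge1$ and $1\le k\le d$,
\begin{equation}\label{eq:long}
\big\|Z_n^{-T}|_{V^k}\big\|\le Ce^{(1+C\kappa)na_k},\qquad
\big\|Z_n|_{(V^{k-1})^\perp}\big\|\le Ce^{-(1-C\kappa)na_k}.
\end{equation}
\end{lemma}

\begin{proof}
The chain $V\mapsto A_1V$ on the compact space of complete flags is Feller, so it has a stationary law. For each $T$, draw $V_T$ from this law independently of $A_1,\dots,A_T$, and set $V_{t-1}=A_tV_t$ for $t\le T$. The resulting joint laws are consistent. Kolmogorov's theorem yields a stationary process $(A_{t+1},V_t)_{t\ge0}$ in which $A_1,\dots,A_t$ are independent of $(A_{s+1},V_s)_{s\ge t}$. We take $V^k=V_0^k$. With $Z_{s,t}=A_t\cdots A_{s+1}$, we have
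\begin{equation}\label{eq:inv}
Z_{s,t}^TV_t^k=V_s^k,\qquad Z_{s,t}(V_s^k)^\perp=(V_t^k)^\perp .
\end{equation}

Fix $k$, and put
\[
a=a_k,\qquad b=\lceil\ell/(\kappa a)\rceil,\qquad J=\lceil400\ell\rceil,\qquad m=2Jb .
\]
Since $\kappa L\ge10^5\ell^2$, we have $6ma\le L/4$. So Lemma~\ref{lem:dict} applies to lengths up to $3m$ and rates in $[a/2,2a]$, and its part (ii) applies once the length is at least $b$. Also $(d-k+1)\lambda_k\le r$, which gives $b\ge18(d-k+1)$.

\emph{A likely event.} For $j\in\{k-1,k\}$, call a time $t\ge b$ a \emph{$j$-success} if $\theta(V_t^j,W)\ge\theta_0$, where $W$ is spanned by the $j$ leading left singular vectors of $Z_{t-b,t}$. Ties are broken by a fixed measurable rule. For $j\in\{0,d\}$ every such time counts as a success.

Let $t\ge2b$ and condition on $(A_{s+1},V_s)_{s\ge t}$. For $0\le i<b$, the flag $V_{t-i}$ is obtained from $V_t$ by $i$ independent steps. The product $Z_{t-i-b,t-i}$ is independent of these steps, and its law does not depend on $i$. Integrating Lemma~\ref{lem:escape} over $W$ shows that $(t-b,t]$ contains a $j$-success with conditional probability at least $1/16$. This event involves only $V_t$ and the factors with indices in $(t-2b,t]$. Taking $t=3m,3m-2b,\dots,2m+2b$ in turn, we see that $[2m+b,3m]$ contains no $j$-success with probability at most $(15/16)^J\le e^{-25\ell}$.

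Let $\mathcal E_0$ be the event that $[2m+b,3m]$ contains both a $k$-success and a $(k-1)$-success, and that $Z_{s,t}$ and $Z_{s,t}^T$ are regular for all $0\le s<t\le3m$. Since $3m\le n_0$, Lemma~\ref{lem:regular} gives $\bP(\mathcal E_0^c)\le e^{-20\ell}$.

\emph{On $\mathcal E_0$, \eqref{eq:long} holds for $n\le m$.} Let $s+b$ be a $k$-success with $2m\le s\le3m-b$, and let $Z=Z_{s,s+b}$. Every unit vector $u\in V^k_{s+b}$ satisfies $\|Z^Tu\|\ge\theta_0s_k(Z)$. By \eqref{eq:inv}, Lemma~\ref{lem:dict}(i) and $\kappa ba\ge\ell$,
\[
\big\|Z^{-T}|_{V_s^k}\big\|\le C\theta_0^{-1}e^{(1+2\kappa)ba}\le\tfrac14e^{(1+C\kappa)ba}.
\]
By Lemma~\ref{lem:dict}(ii), all unit vectors of $V_s^k$ are $(1+C\kappa)a$-slow. Now let $n\le m$, so that $s-n\ge b$. Part (i) for $Z_{n,s}^T$, together with \eqref{eq:inv}, gives
\[
\big\|Z_{n,s}^{-T}|_{V_n^k}\big\|\le\tfrac14e^{(1+C\kappa)(s-n)a}.
\]
Part (ii) for $Z_{n,s}$ shows that all unit vectors of $V_n^k$ are $(1+C\kappa)a$-slow. Part (i) for $Z_n^T$ then gives the first bound in \eqref{eq:long}.

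For the second bound, let $s+b$ be a $(k-1)$-success instead. Unit vectors $u\perp V_{s+b}^{k-1}$ satisfy $\|Z^{-1}u\|\ge\theta_0/s_k(Z)$, so
\[
\big\|Z|_{(V_s^{k-1})^\perp}\big\|\le\tfrac14e^{-(1-C\kappa)ba}.
\]
The same four applications of Lemma~\ref{lem:dict} show that the unit vectors of $(V_s^{k-1})^\perp$ are $(1-C\kappa)a$-fast, that so are those of $(V_n^{k-1})^\perp$, and that the second bound holds.

\emph{All $n$.} Let $Y(s,t)$ denote either of
\[
\log\big\|Z_{s,t}^{-T}|_{V_s^k}\big\|-(t-s)a,\qquad
\log\big\|Z_{s,t}|_{(V_s^{k-1})^\perp}\big\|+(t-s)a .
\]
By \eqref{eq:inv}, $Y$ is subadditive over adjacent intervals. We always have $Y(s,t)\le t-s$. Let $\mathcal E_i$ be the shift of $\mathcal E_0$ by $im$. On $\mathcal E_i$, the previous step gives $Y(im,im+n)\le C+C\kappa an$ for $n\le m$.

The maximal ergodic inequality states that a stationary nonnegative sequence satisfies $\bP(\sup_jj^{-1}\sum_{i<j}f_i>y)\le\bE f_0/y$. Hence, with probability at least $1-me^{-20\ell}$, for every $j\ge1$ at most $j/m$ of the events $\mathcal E_0,\dots,\mathcal E_{j-1}$ fail. Given any $n$, take $j=\lceil n/m\rceil$. Since $1/m\le\kappa a$,
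\[
Y(0,n)\le Cj+C\kappa an+m\cdot j/m\le C+C\kappa an .
\]
A union bound over $k$ costs at most $dn_0e^{-20\ell}\le\delta/2$.
\end{proof}

\subsection*{Proof of the theorem}

By Lemmas~\ref{lem:regular} and~\ref{lem:long}, with probability at least $1-\delta$ the bounds \eqref{eq:long} hold and $Z_n$ is regular for all $n\le n_0$. We work on this event.

\paragraph{Step 1: singular values.}
Write $h=na_i$. The min-max principle and \eqref{eq:long} give
\begin{equation}\label{eq:coarse}
|\log s_i(Z_n)+h|\le C+C\kappa h .
\end{equation}
This implies \eqref{eq:main} if $\kappa(1+h)\ge1$. Otherwise $\mu:=2h\le L$ and $n\le n_0$, so regularity gives
\[
\|F_\mu(Z_n)-F_\mu(Q^n)\|\le\sqrt{\kappa(1+2h)}/10\le1/4 .
\]
The $i$th smallest eigenvalues of these two matrices are $(1+e^{2h}s_i(Z_n)^2)^{-1}$ and $1/2$. Weyl's inequality now gives \eqref{eq:main}.

\paragraph{Step 2: regularity beyond $L$.}
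Fix $n$ and let $\mathcal I=[0,L]\cup[na_1,4na_d]$. Abbreviate $F=F_\mu(Z_n)$, $F^0=F_\mu(Q^n)$ and $\Omega=\Omega_{n,\mu}$. We claim that
\begin{equation}\label{eq:all}
\|(F-F^0)\Omega\|\le C\sqrt\kappa\quad(\mu\in\mathcal I),\qquad
\|F-F^0\|\le Ce^{-\mu/4}\quad(\mu\notin\mathcal I).
\end{equation}
By \eqref{eq:coarse}, $\|I-F\|\le Ce^{\mu-3na_1/2}$ and $\|F\|\le Ce^{3na_d-\mu}$. The same bounds hold for $F^0$. This settles the case $\mu\notin\mathcal I$, and also the case $\mu\le L$, $n>n_0$. The case $\mu\le L$, $n\le n_0$ is regularity. It remains to treat $\mu>L$ with $\tau:=\mu/(2n)\in[a_1/2,2a_d]$. We do so by comparison with a shorter product.

Let $P(\sigma)$ be the orthogonal projection onto $V^k$, where $k=\#\{i:a_i\le\sigma\}$. Let $\zeta$ be a sufficiently large constant multiple of $\kappa$; we may assume $\zeta\le1/12$. By \eqref{eq:basic} and \eqref{eq:long}, whenever $2t\sigma\ge L/4$, both
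\begin{equation}\label{eq:nest}
\|F_{2t\sigma}(Z_t)P((1-\zeta)\sigma)\|\quad\text{and}\quad
\|(I-F_{2t\sigma}(Z_t))(I-P((1+\zeta)\sigma))\|
\end{equation}
are at most $Ce^{-\kappa t\sigma}\le C\sqrt\kappa$.

Put $m=\lfloor L/(4\tau)\rfloor\le n_0$ and $\tau_\pm=(1\pm3\zeta)\tau$. Then $\mu_\pm:=2m\tau_\pm\in[L/4,L]$. Let $F_\pm=F_{\mu_\pm}(Z_m)$ and $F_\pm^0=F_{\mu_\pm}(Q^m)$. The projections $P(\sigma)$ increase with $\sigma$, and $(1+\zeta)\tau_-\le(1-\zeta)\tau$. So, with $P=P((1-\zeta)\tau)$, the bounds on \eqref{eq:nest} give
\[
\|F(I-F_-)\|\le\|FP\|+\|(I-P)(I-F_-)\|\le C\sqrt\kappa .
\]
Likewise, $(1+\zeta)\tau\le(1-\zeta)\tau_+$ gives $\|(I-F)F_+\|\le C\sqrt\kappa$.

Let $\Pi_<,\Pi_0,\Pi_>$ be the spectral projections of $\Lambda$ for the eigenvalues below, in and above $[(1-6\zeta)\tau,(1+6\zeta)\tau]$. Then $\|\Omega\Pi_0\|^2\le1/L+6\zeta\le C\kappa$. On the other two spectral subspaces $|\Lambda-\tau_\pm|\succeq|\Lambda-\tau|/2$, and therefore $\Omega\preceq3\Omega_{m,\mu_\pm}$ there. Moreover, the matrices
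\[
F^0\Pi_<,\qquad F^0_-\Pi_<,\qquad (I-F^0)\Pi_>,\qquad (I-F_+^0)\Pi_>
\]
have norm at most $e^{-\zeta L}\le\sqrt\kappa$. Using the regularity of $Z_m$, we conclude that
\begin{align*}
\|F\Omega\Pi_<\|&\le\|F(I-F_-)\|+\|F_-\Omega\Pi_<\|\le C\sqrt\kappa,\\
\|(I-F)\Omega\Pi_>\|&\le\|(I-F)F_+\|+\|(I-F_+)\Omega\Pi_>\|\le C\sqrt\kappa .
\end{align*}
Adding the three spectral pieces of $(F-F^0)\Omega$ proves \eqref{eq:all}.

\paragraph{Step 3: integration over $\mu$.}
The function $f(y)=\log\log(e+y)$ is analytic off $(-\infty,1-e]$ and vanishes at $0$. Cauchy's formula for $f(y)/y$, with the contour collapsed onto the cut, gives
\[
f(y)=\int_0^\infty\frac{y}{y+e^\mu}\,\xi(\mu)\,d\mu,\qquad
\xi(\mu)=\frac1\pi\arg\log(e-e^\mu+\mathrm i0).
\]
Here $0\le\xi(\mu)\le C/(1+\mu)$. Thus $\Phi(Z)=\int_0^\infty F_\mu(Z)\xi(\mu)\,d\mu$.

By \eqref{eq:all}, the values $\mu\notin\mathcal I$ contribute at most $Ce^{-L/4}\le C\sqrt\kappa$ to $\|\Phi(Z_n)-\Phi(Q^n)\|$. For $\mu\in\mathcal I$, put $\widetilde\Omega=\Omega+\sqrt\kappa I$. Since $\|F-F^0\|\le1$, we still have $\|(F-F^0)\widetilde\Omega\|\le C\sqrt\kappa$. For a unit vector $v$, the Cauchy--Schwarz inequality gives
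\[
\int_{\mathcal I}|v^T(F-F^0)v|\,\xi\,d\mu
\le C\sqrt\kappa\left(\int_{\mathcal I}\frac{d\mu}{1+\mu}\right)^{1/2}
\left\|\int_{\mathcal I}\widetilde\Omega^{-2}\frac{d\mu}{1+\mu}\right\|^{1/2}.
\]
The first integral on the right is at most $\log(1+L)+\log(4a_d/a_1)\le C\ell$. At an eigenvalue $h$ of $2n\Lambda$, the second integrand is at most
\[
\frac1{1+\mu}+\frac1{|h-\mu|+\kappa(1+\mu)} .
\]
Where $|h-\mu|\ge(1+\mu)/2$, the last fraction is at most $2/(1+\mu)$. Elsewhere $1+\mu$ is within a factor $2$ of $1+h$, and that fraction has integral at most $C\log(1/\kappa)\le C\ell$. So the second integral has norm at most $C\ell$. Since $\Phi(Z_n)-\Phi(Q^n)$ is symmetric, this proves \eqref{eq:op}.

\paragraph{Step 4: the limit.}
Dividing \eqref{eq:coarse} by $n$ and letting $n\to\infty$ gives $|\gamma_i+a_i|\le C\kappa a_i$. The exponents are non-random and $\alpha\lambda_i\le a_i\le(1+\beta)\alpha\lambda_i$, so \eqref{eq:lyap} follows. In particular $\Gamma$ is positive definite. Hence $\Phi(Z_n)-\log(2n)I\to\log\Gamma$ almost surely, while $\Phi(Q^n)-\log(2n)I\to\log\Lambda$. The last assertion now follows from \eqref{eq:op} and $\|\log\Lambda-\log(\alpha\Sigma)\|\le\beta$. \qed

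\end{document}
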